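# How Many Parent Sets Are Needed to Learn Bayesian Networks with and without Bounded Treewidth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based learners handle thousands of variables by storing a short list of candidate parent sets for each variable and then searching only among the stored sets. We determine how long these lists must be. Suppose there are $n$ variables, each with at most $d$ parents. Without a treewidth bound, $O((\varepsilon^{-1}\log\varepsilon^{-1})^d)$ sets per variable preserve a fraction $1-\varepsilon$ of the optimal gain over the empty network, for every decomposable score and every $n$. Each list is computed from the scores of its own variable, and among such rules the length is optimal up to the logarithmic factor. With a treewidth bound $k\ge d\ge2$, almost no pruning is possible. There is an $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm preserves a fraction $1-\varepsilon$ with lists of average length $O(n^{d-\delta})$, for any $\delta>0$. This holds for the BIC score on binary data.

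## 1 Introduction

We study the first of the two stages of score-based structural learning. *Parent set identification* builds a list of candidates for each variable, and *structure optimization* assembles a network from these lists. A variable has $\Theta(n^d)$ possible parent sets of size at most $d$, so in large domains almost all of them have to be discarded.

Friedman et al. (1999) proposed restricting each variable to a few candidate parents. The candidates are chosen heuristically, with no bound on the score that is lost.

Safe pruning rules were given by Teyssier and Koller (2005), de Campos and Ji (2011) and de Campos et al. (2018). They preserve the optimum exactly, but the lists that survive can still grow as $n^d$.

Guo and Constantinou (2020) studied lossy pruning experimentally. Nikzad et al. (2025) prune parent sets so as to approximately preserve the sums needed for Bayesian sampling. We know of no earlier rule that guarantees both a nearly optimal network and lists whose length is independent of $n$.

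Scanagatta et al. (2015) showed that heuristic lists work well with thousands of variables. Scanagatta et al. (2016) carried the two-stage design over to bounded treewidth, where exact learning is NP-hard (Korhonen and Parviainen, 2013). Their algorithms k-G and k-A\* enforce the treewidth bound in the second stage. The first stage treats each variable separately and uses the bound only to limit the number of parents. We ask whether this first stage can be given a guarantee.

We measure a network by its *gain*, the amount by which its score exceeds that of the empty network. This is the usual measure in approximation algorithms for structure learning (Srebro, 2001; Ziegler, 2008; Harviainen et al., 2026).

Our first result concerns unbounded treewidth. A simple rule preserves a fraction $1-\varepsilon$ of the optimal gain with lists whose length does not depend on $n$ (Theorem 1). It makes no assumption on the data. In particular, a constant number of candidate parents per variable always suffices.

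We then show that a treewidth bound rules out any such guarantee. Call a rule *local* if it looks at the scores of one variable at a time. Local rules need $\Theta(n^{d-1})$ sets per variable to preserve any constant fraction below one half (Theorem 3). To come close to the optimum, every polynomial-time algorithm needs $n^{d-o(1)}$ sets per variable unless P = NP, even if it evaluates and compares all the scores (Theorem 4). When $d<k$, this remains true if the second stage may use any larger constant treewidth.

| Treewidth bound | Fraction of the gain | Kind of rule | Sets per variable |
|---|---|---|---|
| none | $1-\varepsilon$ | local | $\varepsilon^{-d}$, up to factors $\log(1/\varepsilon)$ |
| $k\ge d\ge 2$ | any constant below $1/2$ | local | $\Theta(n^{d-1})$ |
| $k\ge d\ge 2$ | $1-\varepsilon$, small constant $\varepsilon$ | polynomial time | $n^{d-o(1)}$, unless P = NP |

## 2 Structural learning

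Let $V$ be a set of $n$ categorical variables, each with at least two states. A DAG $G$ assigns a parent set $\Pi_v$ to each $v\in V$. Unless stated otherwise, all parent sets have size at most $d$, and $d$ is a constant. For a decomposable score we define

$$g_v(\Pi)=\mathrm{score}(v,\Pi)-\mathrm{score}(v,\emptyset),\qquad g(G)=\sum_{v} g_v(\Pi_v).$$

For the BIC score on $N$ complete instances,

$$g_v(\Pi)=N\cdot \mathrm{MI}(v;\Pi)-\frac{\ln N}{2}\,(r_v-1)(r_\Pi-1). \tag{1}$$

Here MI is the empirical mutual information in nats, and $r_v$ and $r_\Pi$ are the numbers of states of $v$ and of $\Pi$. We write $[m]=\{1,\dots,m\}$.

### 2.1 Lists of parent sets

A *cache* $\mathcal L$ consists of a list $L_v$ of nonempty parent sets for each variable. Its size is $\sum_v|L_v|$. The empty parent set is always available.

The treewidth of a DAG is that of its moral graph, in which every family $\{v\}\cup\Pi_v$ is a clique. Let $\mathrm{OPT}_k$ be the largest gain of a DAG of treewidth at most $k$. Let $\mathrm{OPT}_k(\mathcal L)$ be the same maximum over DAGs whose parent sets come from $\mathcal L$. We write $k=\infty$ when there is no bound.

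A *local rule* computes $L_v$ from $V$, $v$ and the function $g_v$. It may use unlimited time, and random bits shared among the variables.

### 2.2 Treewidth

Deleting vertices and contracting edges do not increase treewidth. We also need the following counts.

**Lemma 1.** *A graph with $m$ vertices and treewidth at most $k$ has at most $km$ edges and at most $k^{d-1}m$ cliques of size $d$. For every vertex set $T$, at most $k|T|$ vertices have more than $k$ neighbors in $T$.*

*Proof.* The graph is a partial $k$-tree, so its vertices can be ordered so that each has at most $k$ earlier neighbors. Count edges and cliques by their last vertex. A vertex with more than $k$ neighbors in $T$ is an earlier neighbor of some vertex of $T$. ∎

### 2.3 Data sets with prescribed scores

Our lower bounds are described by hypergraphs on $V$ whose hyperedges have exactly $d+1$ vertices. The next lemma turns them into data, using the biased-parity construction of Srebro (2001).

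**Lemma 2.** *Fix $\eta\in(0,1)$. Given a nonempty set $E$ of hyperedges with weights $w_e\in[n]$, one can build in polynomial time a binary data set whose BIC gains satisfy, for some $\lambda>0$:*

- *$(1-\eta)\lambda w_e\le g_v(\Pi)\le(1+\eta)\lambda w_e$ if $\{v\}\cup\Pi=e\in E$;*
- *$g_v(\Pi)<0$ for every other nonempty $\Pi$.*

*If all weights are 1, then all positive gains are equal, and $g_v$ depends only on $n$, $|E|$ and the hyperedges containing $v$.*

*Proof.* Let $\Omega$ be a multiset of $n^{O(d)}$ vectors in $\{\pm1\}^V$ on which any $2d+2$ coordinates are independent and uniform (Alon et al., 1986). Write $\chi_S$ for the product of the coordinates in $S$, and let $\Omega_e$ be the half of $\Omega$ where $\chi_e=1$. For $1\le|S|\le d+1$, the mean of $\chi_S$ over $\Omega_e$ equals the mean of $\chi_S+\chi_{S\triangle e}$ over $\Omega$. This is 1 if $S=e$ and 0 otherwise.

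Let $A$ be a large integer constant. Put $c_e=\lceil A\sqrt{w_e}\rceil$ and $Z=(2A+1)\sum_e c_e$. Pool $c_e$ copies of each $\Omega_e$ and $A\sum_e c_e$ copies of $\Omega$. Then replicate the pool until the number of rows satisfies $N/\ln N\ge 2^dZ^2$.

Every marginal on at most $d+1$ variables is uniform, except on a hyperedge $e$. There it equals $2^{-d-1}(1+b_e\chi_e)$, with $b_e=c_e/Z\le 1/A$. So the mutual information in (1) vanishes outside the hyperedges, and on $e$ it equals

$$\tfrac12\big[(1+b_e)\ln(1+b_e)+(1-b_e)\ln(1-b_e)\big]=\tfrac12 b_e^2\,(1+O(b_e^2)).$$

With $\lambda=NA^2/(2Z^2)$, the first term of (1) is $\lambda w_e(1+O(1/A))$ and the penalty is at most $\lambda/A$. It remains to choose $A$ large enough. The last claim is immediate from the construction. ∎

We say that $v$ *earns* the hyperedge $e$ in a DAG if $\{v\}\cup\Pi_v=e$. By acyclicity, each hyperedge is earned at most once. The *weight* $w(G)$ of the DAG is the total weight earned.

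## 3 Parent set identification with unbounded treewidth

The idea is to give up the parents of a small random set of variables. These variables can then be parents of any other variable without creating a cycle. A parent set can be discarded if, with their help, it is likely to have a stored substitute that is at least as good.

### 3.1 The rule

Fix $\varepsilon\in(0,1/2]$, and put $\tau=\lceil\log_2(2/\varepsilon)\rceil$ and $p=\varepsilon/(2\tau)$. A *$p$-random* set contains each variable independently with probability $p$.

For each variable $v$, start with an empty list and scan the parent sets of positive gain in order of non-increasing gain. Append $\Pi$ to $L_v$ if, for a $p$-random set $R$,

$$\Pr\big[\text{no set currently in }L_v\text{ is contained in }\Pi\cup R\big]>\tfrac12. \tag{2}$$

The rule is local and deterministic. The probability can be computed by inclusion–exclusion over the current list.

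Test (2) is related to the quasi-sunflowers of Rossman (2014) and to the compression of decision lists by Lovett et al. (2020). The proof of the next lemma counts disjoint events, in the manner of the usual proof of the set-pair inequality of Bollobás (1965).

**Lemma 3.** *Every list has at most $2p^{-d}$ sets.*

*Proof.* Let $P_1,P_2,\dots$ be the listed sets, in order. Let $E_i$ be the event that $R$ contains $P_i$ but none of $P_1,\dots,P_{i-1}$. Given $P_i\subseteq R$, the set $R$ is distributed as the union of $P_i$ and a $p$-random set. So (2) gives $\Pr[E_i]>p^{|P_i|}/2\ge p^d/2$. The events $E_i$ are pairwise disjoint. ∎

**Lemma 4.** *Let $R$ be the union of $\tau$ independent $p$-random sets, and let $g_v(\Pi)>0$. With probability at least $1-\varepsilon/2$, some $P\in L_v$ satisfies $P\subseteq\Pi\cup R$ and $g_v(P)\ge g_v(\Pi)$.*

*Proof.* If $\Pi\in L_v$, take $P=\Pi$. Otherwise (2) failed when $\Pi$ was scanned, and every set listed at that time has gain at least $g_v(\Pi)$. Each of the $\tau$ random sets therefore provides a suitable $P$ with probability at least $1/2$. All of them fail with probability at most $2^{-\tau}\le\varepsilon/2$. ∎

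**Theorem 1.** *For every decomposable score and every $n$, the rule produces lists of length at most $2(2\tau/\varepsilon)^d$, and*

$$\mathrm{OPT}_\infty(\mathcal L)\ge(1-\varepsilon)\,\mathrm{OPT}_\infty .$$

*Proof.* The length is given by Lemma 3. Take an optimal DAG $G$ in which all nonempty parent sets have positive gain, and draw $R$ as in Lemma 4. For each $v\notin R$ with $\Pi_v\neq\emptyset$, replace $\Pi_v$ by a set $P$ as in Lemma 4, if there is one. Give all other variables no parents.

Place $R$ first, followed by the other variables in a topological order of $G$. Every new parent set precedes its child, so the new graph is a DAG.

A variable belongs to $R$ with probability at most $\tau p=\varepsilon/2$. So it keeps at least its original gain with probability at least $1-\varepsilon$, and its new gain is never negative. The expected total gain is at least $(1-\varepsilon)g(G)$, and some choice of $R$ achieves this much. ∎

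For the BIC score the bound on the number of parents can be dropped.

**Corollary 1.** *For the BIC score on $N\ge8$ instances, with no bound on the number of parents, lists of length $2N^{\log_2(2\tau/\varepsilon)}$ preserve a fraction $1-\varepsilon$ of the optimal gain, for every $n$.*

*Proof.* We have $\mathrm{MI}(v;\Pi)\le\ln r_v\le(r_v-1)\ln2$. By (1), a set of positive gain satisfies $2^{|\Pi|}\le r_\Pi<1+2N/\log_2N\le N$. (Bounds of this kind are well known; see de Campos and Ji, 2011.) The proof of Theorem 1 does not need $d$ to be constant, so we apply it with $d=\lfloor\log_2N\rfloor$. ∎

### 3.2 Optimality

**Theorem 2.** *Let $m=\lfloor1/(2\varepsilon)\rfloor$. A local rule that guarantees $\mathbb E\,\mathrm{OPT}_\infty(\mathcal L)\ge(1-\varepsilon)\mathrm{OPT}_\infty$ for every decomposable score needs lists of length at least $m^d/(2\,d!)$.*

*Proof.* Take $m+d$ variables. One of them, $v$, has gain 1 for every parent set of size $d$. Choose one such set $Q$ uniformly at random. The $m-1$ variables outside $Q\cup\{v\}$ have gain 1 for the parent set $\{v\}$. All other gains are 0.

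The optimum is $m$. If $Q\notin L_v$, at most $m-1$ is attainable, because a parent of $v$ cannot be its child. The list $L_v$ is independent of $Q$. If it has at most $L$ sets, the expected loss is at least $1-L/\binom{m+d-1}{d}$. This must be at most $\varepsilon m\le1/2$, so $L\ge\frac12\binom{m+d-1}{d}\ge m^d/(2\,d!)$. ∎

## 4 Parent set identification with bounded treewidth

For $d=1$ every DAG has treewidth at most one, and Theorem 1 applies. From now on, $2\le d\le k$. We denote by $K\ge k$ the treewidth allowed in the second stage.

### 4.1 Local rules

**Theorem 3.**

*(a) For every $\varepsilon\in(0,1/3]$, keeping the $O_{d,\varepsilon}(n^{d-1})$ highest-scoring sets of each variable gives $\mathrm{OPT}_k(\mathcal L)\ge(\frac12-\varepsilon)\mathrm{OPT}_k$, for every decomposable score.*

*(b) Let $n$ be large, let $L\ge1$, and suppose $\rho=(L/n^{d-1})^{1/(d+1)}\le1/4$. For every local rule with lists of length at most $L$, there is a binary data set whose BIC score satisfies $\mathrm{OPT}_k>0$ and*

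$$\mathbb E\,\mathrm{OPT}_K(\mathcal L)\le O_d(K^{d-1}\rho)\cdot\mathrm{OPT}_k .$$

*Proof.* (a) Put $\mu=(8d^2/\varepsilon)\ln(1/\varepsilon)$ and keep $\lceil4\mu n^{d-1}\rceil$ sets per variable. If $n\le4\mu$ nothing is discarded, so assume $n>4\mu$. In an optimal DAG, let $B$ be the set of variables whose parent set was discarded. If the variables outside $B$ contribute half of the gain, delete the arcs into $B$ and we are done. Assume therefore that $B$ contributes at least half.

Each $v\in B$ lists only sets that are at least as good as its optimal one, and at most $n^{d-1}$ of them have size below $d$. We can thus choose $F_v\subseteq L_v$ consisting of a fraction between $\mu/n$ and $1/2$ of all $d$-subsets of $V$.

Draw $m=\lceil\varepsilon n/(8d^2)\rceil\le\varepsilon n/(4d^2)$ independent uniform $d$-sets. Give $v\in B$ the first drawn set that lies in $F_v$, unless one of three failures occurs.

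- No drawn set lies in $F_v$. This has probability at most $e^{-\mu m/n}\le\varepsilon$.
- Some drawn set contains $v$. This has probability at most $md/n\le\varepsilon/4$.
- The first set in $F_v$ meets another drawn set. Conditioning an earlier draw to lie outside $F_v$ at most doubles its probabilities, so this has probability at most $2md^2/n\le\varepsilon/2$.

All other parent sets are empty. The parent sets in use are pairwise disjoint and contain no child, so we obtain a DAG of treewidth at most $d$. Its expected gain is at least $(1-2\varepsilon)\mathrm{OPT}_k/2$.

(b) Call $m=\lceil\rho n\rceil$ of the variables *tokens*, and the other $n-m\ge n/2$ variables *clients*. Shuffle the $d$-subsets of the tokens uniformly. Let $Q$ be the first one, and deal $D=\lfloor(\binom md-1)/n\rfloor$ further sets privately to each client. Each client forms a hyperedge of weight 1 with $Q$ and with each of its private sets. Apply Lemma 2 and scale the positive gains to 1.

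Giving the parent set $Q$ to every client shows that $\mathrm{OPT}_k\ge n/2$.

The scores of a client reveal only the unordered collection of its $D+1$ sets, among which $Q$ is uniform. So the client lists $Q$ with probability at most

$$\frac{L}{D+1}\le\frac{Ln}{\binom md}\le d^d\rho.$$

Clients that use private sets use distinct $d$-cliques of tokens. By Lemma 1 there are at most $K^{d-1}m$ such clients. The tokens gain at most $m$ in total. Hence $\mathbb E\,\mathrm{OPT}_K(\mathcal L)\le d^d\rho n+(K^{d-1}+1)m$ on average over the shuffles, and therefore for some shuffle. ∎

### 4.2 Polynomial-time rules

A rule that compares different variables would notice the popular set $Q$ in the last proof. We now show that such comparisons do not help in general. We hide many instances of a hard problem in one data set, in such a way that a small cache identifies an instance that can be safely thrown away.

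**Lemma 5.** *Let $d,k,K$ be constants with $2\le d=k=K$ or $2\le d<k\le K$. There are constants $\varepsilon>0$ and $a$, and an NP-hard promise problem, with the following property. Let $s$ be sufficiently large, let $q\ge2$ and $t=q^d\le2^s$, and let $I_1,\dots,I_t$ be instances of size at most $s$. In time polynomial in $s$ and $t$ one can build*

- *a hypergraph as in Lemma 2 with $n\le s^aq$ vertices, and a number $W$,*
- *$M\ge q$ disjoint sets of vertices, called copies, and*
- *a label in $[t]$ for some of the pairs $(v,\Pi)$,*

*such that:*

1. *If some $I_j$ is a yes-instance, then some DAG of treewidth at most $k$ has weight $W$.*
2. *In every DAG of treewidth at most $K$ and weight at least $(1-3\varepsilon)W$, at least $M/2$ copies contain a vertex $v$ such that $(v,\Pi_v)$ is labeled with the index of a yes-instance.*

*When $d=k=K$, the constant $\varepsilon$ is absolute.*

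We prove the lemma in Sections 4.3 and 4.4. Indexing instances by $d$-tuples is an idea from kernelization lower bounds (Dell and Marx, 2012; Dell and van Melkebeek, 2014). Pruning a self-reduction tree, as we do next, is a classical argument (see Fortune, 1979).

**Theorem 4.** *Let $d,k,K,\varepsilon$ be as in Lemma 5, and let $\delta>0$. Unless P = NP, no polynomial-time algorithm maps every binary data set to a cache of size $O(n^{d+1-\delta})$ such that, for the BIC score,*

$$\mathrm{OPT}_K(\mathcal L)\ge(1-\varepsilon)\,\mathrm{OPT}_k .$$

*Proof.* Suppose such an algorithm exists, with $\delta\le1$. Choose an integer $A$ with $A\delta\ge a(d+1)+1$, and put $q=s^A$ and $t=q^d$. We first show how to discard one of any $t$ instances so that, if there was a yes-instance among them, one remains.

Apply Lemma 5, then Lemma 2 with $\eta=\varepsilon$, and then the algorithm. For large $s$ the cache has size

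$$O\big(s^{a(d+1)}q^{d+1-\delta}\big)=O\big(q^{d+1}/s\big)<Mt/2 .$$

Say that $j$ *occurs* in a copy if some vertex $v$ of that copy lists a set $\Pi$ with $(v,\Pi)$ labeled $j$. By the size bound, some $j$ occurs in fewer than $M/2$ copies. Discard $I_j$.

Suppose there was a yes-instance. In the DAG of property 1, remove the parents of the vertices that earn nothing. This shows that $\mathrm{OPT}_k\ge(1-\varepsilon)\lambda W$. The cache therefore contains a DAG $G$ of treewidth at most $K$ with

$$w(G)\ge\frac{g(G)}{(1+\varepsilon)\lambda}\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\,W\ge(1-3\varepsilon)W .$$

By property 2, each of at least $M/2$ copies has an occurrence of a yes-instance. In one of these copies $j$ does not occur. So a yes-instance remains.

We now decide a SAT formula $\varphi$. Let $s$ be a polynomial bound on the size of the instances obtained by reducing restrictions of $\varphi$ to the promise problem. Keep a pool of restrictions, initially $\{\varphi\}$. In each round, replace every member by the two restrictions that fix the next variable. Then, while the pool has at least $t$ members, reduce $t$ of them and discard one as above.

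The pool never has more than $2t$ members, and it contains a satisfiable formula exactly when $\varphi$ is satisfiable. After the last round its members have no free variables and can be evaluated. The whole procedure takes polynomial time. ∎

### 4.3 Proof of Lemma 5 when $d=k=K$

**The hard problem.** An instance of three-dimensional matching is a family of triples, each taking one element from each of three disjoint sets of size $s'$. Petrank (1994) proved that, for some constant $\gamma>0$, it is NP-hard to distinguish instances with $s'$ disjoint triples from instances in which every matching has fewer than $(1-2\gamma)s'$ triples.

Take $\lfloor s/s'\rfloor$ disjoint replicas of each instance, and add isolated triples until each side has size $s$. All instances now share a ground set $U$ of size $3s$, and each is a subset of the set $\Sigma$ of $s^3$ possible triples. In a no-instance every matching has fewer than $(1-\gamma)s$ triples. It follows that

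$$\text{in a no-instance, any }s\text{ or fewer triples cover fewer than }(3-\gamma)s\text{ elements.} \tag{3}$$

Indeed, list the triples in any order. Those disjoint from all earlier ones form a matching and add three new elements each. The others add at most two each.

**Tokens.** Index the instances by tuples $j=(j_1,\dots,j_k)\in[q]^k$. Create a set $T$ of $ks^4q$ tokens $y(i,r,b,\sigma)$, with $i\in[s]$, $r\in[k]$, $b\in[q]$ and $\sigma\in\Sigma$. Put

$$Q(i,j,\sigma)=\{\,y(i,r,j_r,\sigma):r\in[k]\,\}.$$

For $r\in\{1,2\}$, let $Q^r(i,j,\sigma)$ be this set without its $r$-th token, and let $j^r$ be $j$ without its $r$-th coordinate. Since $k\ge2$, the set $Q^r(i,j,\sigma)$ determines $i$, $j^r$ and $\sigma$.

Fix a code $\kappa:[q]^{k-1}\to\{0,1\}^\ell$ with $\ell=O(\log t)$ and minimum distance at least $\ell/4$. The greedy Gilbert–Varshamov construction gives one in time polynomial in $t$. Put $\omega=s\ell$, $\varepsilon=\gamma/10^4$ and $M=\lceil k|T|/\varepsilon\rceil$.

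**Copies.** The tokens are shared by all copies. Each of the $M$ copies has its own vertices, of three kinds.

- A *selector* $x_i$ for each $i\in[s]$. It has a hyperedge $\{x_i\}\cup Q(i,j,\sigma)$ of weight $2\omega$ whenever $\sigma\in I_j$. The pair $(x_i,Q(i,j,\sigma))$ is labeled $j$.
- An *element vertex* $z$ for each $u\in U$. It has a hyperedge $\{z,x_i\}\cup Q^1(i,j,\sigma)$ of weight $\omega$ for all $i$, all $j$, and all $\sigma\in\Sigma$ containing $u$.
- A *tester* $z$ for each $(i,i',r,h)\in[s]^2\times\{1,2\}\times[\ell]$. For all $j$ and $\sigma$ it has a hyperedge of weight 1. This is $\{z,x_i\}\cup Q^r(i,j,\sigma)$ if $\kappa(j^r)_h=0$, and $\{z,x_{i'}\}\cup Q^r(i',j,\sigma)$ if $\kappa(j^r)_h=1$.

A selector can earn at most $2\omega$, an element vertex at most $\omega$, and a tester at most 1. So a copy can earn at most $2s\omega+3s\omega+2s^2\ell=7s\omega$. Put $W=7s\omega M$. Since $\ell=O(s)$, we have $n=O(s^7q)$.

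**Property 1.** Let $\sigma_1,\dots,\sigma_s$ be a perfect matching of $I_j$. In every copy give $x_i$ the parents $Q(i,j,\sigma_i)$. Every element vertex and every tester can then earn a hyperedge with parents of the form $\{x_i\}\cup Q^r(i,j,\sigma_i)$, so the weight is $W$. The moral graph consists of isolated tokens and $s$ disjoint $k$-trees, grown from the cliques $Q(i,j,\sigma_i)$.

**Property 2.** Let $G$ have treewidth at most $k$ and weight at least $(1-3\varepsilon)W$. The *deficit* of a copy is $7s\omega$ minus the weight earned by its vertices. The tokens earn at most $2\omega|T|\le\varepsilon s\omega M$, so the average deficit is at most $22\varepsilon s\omega$.

Put $\beta=88\varepsilon$. At most $M/4$ copies have deficit above $\beta s\omega$. By Lemma 1, at most $k|T|\le M/4$ copies contain a selector with more than $k$ token neighbors in the moral graph. At least $M/2$ copies have neither defect. Fix one of them.

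Call $x_i$ *proper* if it earns one of its hyperedges of weight $2\omega$. Its parent set then specifies an index $j$ and a triple $\sigma\in I_j$, and its token neighbors are exactly $Q(i,j,\sigma)$. An improper selector earns at most $\omega$, so there are at most $\beta s$ improper selectors. Likewise, at most $\beta s$ element vertices earn nothing.

If an element vertex or tester earns a hyperedge containing $x_i$, then all tokens of that hyperedge are neighbors of $x_i$. For a proper selector, these tokens must therefore belong to its parent set.

Consider proper selectors $x_i$ and $x_{i'}$ with different indices $j$ and $j'$. For some $r\in\{1,2\}$ we have $j^r\ne j'^r$, so the two codewords differ in at least $\ell/4$ positions $h$. If $\kappa(j^r)_h=1$ and $\kappa(j'^r)_h=0$, the tester $(i,i',r,h)$ earns nothing. In the opposite case, the tester $(i',i,r,h)$ earns nothing. Hence there are at most $\beta s\omega/(\ell/4)=4\beta s^2$ unordered pairs of proper selectors with different indices.

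There are at least $s/2$ proper selectors, so one of them belongs to at most $16\beta s$ such pairs. Let $j$ be its index. All but at most $17\beta s$ selectors are proper with index $j$.

Each remaining selector has at most $k$ token neighbors. Sets $Q^1$ with different triples are disjoint and $3(k-1)>k$, so these neighbors contain such sets for at most two triples. The selector therefore appears in the hyperedges earned by at most six element vertices. It follows that the triples of the selectors with index $j$ cover at least

$$3s-\beta s-6\cdot17\beta s=(3-103\beta)s\ge(3-\gamma)s$$

elements. By (3), $I_j$ is a yes-instance. ∎

### 4.4 Proof of Lemma 5 when $d<k\le K$

With spare treewidth, a selector could be adjacent to several sets of tokens. We therefore use a problem that stays hard when the number of choices is multiplied by a constant.

**The hard problem.** Put $C=8dK^d$. We use the hardness of set cover with bounded sets (Trevisan, 2001). There is a constant $B$ such that, given a set system with sets of size at most $B$ and an integer $s'$, it is NP-hard to distinguish whether $s'$ sets cover the ground set or more than $4Cs'$ are needed.

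We may assume $s'\le s$. Replace each instance by $\lfloor s/s'\rfloor$ disjoint replicas. Now $I_j$ has at most $s^2$ sets and a ground set $U_j$ of size at most $s^2$. A yes-instance can be covered by $s$ sets, and a no-instance needs more than $2Cs$.

In a no-instance we have $|U_j|>2Cs$. Moreover, any $Cs$ sets cover at most $BCs$ elements and miss more than $Cs$. So they miss a fraction at least $1/(B+1)$ of $U_j$.

**Combining the instances.** A tuple $(u_1,\dots,u_t)\in\prod_jU_j$ is *covered* by a set $S$ of $I_j$ if $u_j\in S$. The next lemma uses the approximation of product events by limited independence (Even et al., 1998).

**Lemma 6.** *There are a constant $\theta>0$ and an efficiently computable multiset $\Xi$ of tuples, with $s^3\le|\Xi|\le s^{O(1)}$, such that any $Cs$ or fewer sets taken from no-instances leave at least $\theta|\Xi|$ tuples uncovered. The constants depend only on $d$ and $K$.*

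*Proof.* Put $\gamma=1/(2B+2)$ and $\theta=e^{-B/\gamma}/4$. Choose a constant $\ell$ with $B^\ell/\ell!\le2\theta$, and a prime $p$ between $2C^2s^3$ and $4C^2s^3$. Since $t\le2^s$, there are distinct polynomials $h_1,\dots,h_t$ over $\mathbb F_p$ of degree below $s$. Let $\pi_j:\mathbb F_p\to U_j$ have fibers as equal as possible, so that each element has probability within a factor 2 of $1/|U_j|$.

For each $z\in\mathbb F_p$ and each polynomial $f$ of degree below $\ell$, put in $\Xi$ the tuple with $u_j=\pi_j(f(h_j(z)))$.

Fix at most $Cs$ sets from no-instances, and let $J$ be the set of indices involved. The values $h_j(z)$, $j\in J$, are distinct for all but at most $(Cs)^2s\le p/2$ choices of $z$. Fix a $z$ for which they are distinct, and let $f$ be uniform. The events "$u_j$ lies in a chosen set of $I_j$", $j\in J$, are then $\ell$-wise independent. Their probabilities satisfy

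$$\alpha_j\le1-\gamma,\qquad \sum_j\alpha_j\le Cs\cdot\frac{2B}{2Cs}=B .$$

The probability that none of these events occurs lies between the inclusion–exclusion sums of orders $\ell-1$ and $\ell$. So does $\prod_j(1-\alpha_j)$. The two sums differ by at most $B^\ell/\ell!\le2\theta$, and

$$\prod_j(1-\alpha_j)\ge\exp\Big(-\sum_j\frac{\alpha_j}{1-\alpha_j}\Big)\ge e^{-B/\gamma}=4\theta .$$

So the tuple is uncovered with probability at least $2\theta$. Averaging over $z$ proves the lemma. ∎

**Construction.** Put $M=qs$ and $\varepsilon=\theta/28$. There are at most $ts^2\le M^d$ pairs $(j,S)$ with $S$ a set of $I_j$. Assign them distinct vectors $o(j,S)\in\mathbb Z_M^d$.

Create $dsM$ tokens $y(i,r,b)$, with $i\in[s]$, $r\in[d]$ and $b\in\mathbb Z_M$. For $c\in\mathbb Z_M$ put

$$Q(c,i,j,S)=\{\,y(i,r,c+o_r(j,S)):r\in[d]\,\}.$$

For fixed $c$, this set determines $i$, $j$ and $S$.

Copy $c$ has a *hub* and one *client* $v$ for each tuple in $\Xi$. The client has two kinds of hyperedges, all of weight 1.

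- It has a *covering* hyperedge $\{v\}\cup Q(c,i,j,S)$ for every $i$ and every set $S$ of $I_j$ that covers its tuple. The pair $(v,Q(c,i,j,S))$ is labeled $j$.
- It has one *guard* hyperedge, made of $v$, the hub, and $d-1$ new vertices that appear nowhere else.

Put $W=2M|\Xi|$. The number of vertices is $s^{O(1)}q$.

**Property 1.** Let $S_1,\dots,S_s$ cover $U_j$. Each client of copy $c$ takes as parents a set $Q(c,i,j,S_i)$ such that $S_i$ covers its tuple. Each guard hyperedge is earned by one of its new vertices. The weight is $W$.

The sets $Q(c,i,j,S_i)$ are pairwise disjoint as $c$ and $i$ vary. Make each of them a clique together with the hub of copy $c$. Then attach each client to its clique, and complete each guard hyperedge to a clique. The resulting graph contains the moral graph and has treewidth at most $d+1\le k$.

**Property 2.** Let $G$ have treewidth at most $K$ and weight at least $(1-3\varepsilon)W$. Call a client *served* if it earns a covering hyperedge and its guard hyperedge is also earned. The tokens earn at most $dsM$ hyperedges, so $w(G)$ is at most $W+dsM$ minus the number of unserved clients. For large $s$, this number is therefore at most

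$$6\varepsilon M|\Xi|+dsM\le7\varepsilon M|\Xi|=\theta M|\Xi|/4.$$

Hence at most $M/4$ copies have $\theta|\Xi|$ or more unserved clients.

In the moral graph, a served client is adjacent to its hub and to its $d$ parent tokens. Contract each served client into its hub, and keep only hubs and tokens. This graph has at most $2dsM$ vertices and treewidth at most $K$, so it has at most $2KdsM$ edges. Hence at most $M/4$ hubs are adjacent to more than $8Kds$ tokens.

At least $M/2$ copies have neither defect. In such a copy, the parent sets of the served clients are $d$-cliques on at most $8Kds$ tokens. By Lemma 1 there are at most $K^{d-1}\cdot8Kds=Cs$ of them. The corresponding sets leave fewer than $\theta|\Xi|$ tuples uncovered. By Lemma 6, one of them comes from a yes-instance. ∎

### 4.5 Discussion

In both constructions, the network of property 1 has a reverse topological order that is an elimination order of width at most $k$. Scanagatta et al. (2016) identify this property as the restriction defining the search space of their algorithms. Theorem 4 thus holds even if the cache only has to compete with the networks in that space.

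In the language of lossy kernelization (Lokshtanov et al., 2017), Theorem 1 reduces structure learning with bounded in-degree to $O(n)$ local scores, at an arbitrarily small loss. Theorem 4 shows that under a treewidth bound, no reduction that works by discarding parent sets improves the exponent of the trivial $O(n^{d+1})$.

Theorem 4 should not be expected to extend to arbitrarily small fractions of the optimum. For the likelihood score with $d=k$, Karger and Srebro (2001) find in polynomial time a single network with a fraction $1/(8^kk!(k+1)!)$ of the optimal gain.

## 5 Conclusion

Whether parent sets can be selected before the structure is optimized depends on the constraint imposed on the graph. Under acyclicity alone, lists of constant length, chosen separately for each variable, always contain a nearly optimal network. Under a treewidth bound, no polynomial-time selection that saves a polynomial factor has this guarantee, unless P = NP.

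These are worst-case results about the gain over the empty network. They do not bound the loss as a percentage of the total BIC score, which is how Scanagatta et al. (2016) report their experiments. Theorem 1 shortens the lists but still examines every score. We leave open the exact exponent for polynomial-time rules when $d=k<K$, and the conditions on the data under which short lists suffice for bounded treewidth.
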